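# Learning time of general plasticity rules for high dimensional inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hebbian neuron with $N$ whitened inputs is predicted to need about $N^3$ samples to find a symmetric sparse feature, and about $N^2$ to find a skewed one. We ask whether another learning rule could be faster. We model a learner as an arbitrary machine that stores $s$ bits and writes at most $b$ bits per input. The data mix $K$ independent sources of fixed distribution, for example Laplacian, along random orthogonal features. For symmetric sources and $sb\le K^{2-\epsilon}$, we prove that no learner finds any feature from $K^{4-\epsilon}/s$ samples. For skewed sources and $s\sqrt b\le K^{3/2-\epsilon}$, the bound is $K^{3-\epsilon}/s$. When $K=N$, the exponents 3 and 2 therefore apply to every rule with nearly linear memory and polynomially sublinear writing. A Hebbian neuron with discrete stochastic synapses attains both exponents. When $K$ is polynomially larger than $N$, nearly linear memory needs no restriction on writing, and learning time grows polynomially with $K$.

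## 1 Introduction

Learning from high dimensional data can be slow even when the solution is easy to store. If this delay is to constrain the design of neural circuits, it should persist when the plasticity rule is changed.

Brito [1] studied a neuron that searches for one of $K$ sparse features in $N$ inputs by nonlinear Hebbian learning. That analysis predicts learning times

$$T\propto \frac{N^3}{\log^2K}\quad\text{(symmetric sources)},\qquad T\propto\frac{N^2}{\log K}\quad\text{(asymmetric sources)}. \tag{1}$$

It concerns one rule, and rests on a Gaussian approximation and on the mean dynamics of a single overlap. The choice of rule can matter. With only one non-Gaussian feature, smoothing the objective lowers the symmetric exponent from 3 to 2 [5].

Here we consider all learning rules with given storage and a given capacity to write to it. They may use hidden synaptic variables, lateral interactions, adaptive learning rates and unlimited computation. We show that for $K=N$ the exponents in Eq. 1 are optimal among all rules that store $N^{1+o(1)}$ bits and write at most $N^{1-\delta}$ bits per input, for a fixed $\delta>0$. We also show that the weak dependence on $K$ in Eq. 1 fails for overcomplete Gaussian mixing vectors.

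Our approach is to rotate a bounded number of features and prove that the learner's state barely responds. The bound is unconditional, and the sources stay a fixed distance from Gaussian as the dimension grows.

## 2 Results

### 2.1 Sparse features and general learning rules

We begin with $K=N$. The inputs are $\mathbf x_t=A\mathbf z_t$, where $A$ is uniformly distributed on $O(K)$. Its columns $\mathbf a_i$ are the hidden features. The entries of the $\mathbf z_t$ are independent, with the density $\mu$ of a finite sum

$$\sum_j c_j(X_j-1),\qquad \sum_jc_j^2=1.$$

Here the $X_j$ are independent standard exponentials, and the nonzero coefficients $c_j$ take both signs. We distinguish two cases.

- **Symmetric sources.** The coefficients come in opposite pairs, and we set $k=4$. The Laplacian source of [1] has coefficients $\pm1/\sqrt2$.
- **Skewed sources.** We have $\sum_jc_j^3\neq0$, and we set $k=3$. The $\chi^2_{10}$ source of [1] has five equal coefficients. It is covered once an arbitrarily small fixed negative coefficient is added.

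An **$(s,b)$-learner**, with $1\le b\le s$, has at most $2^s$ states and a fixed initial state. It updates by arbitrary measurable maps $u_t=\Psi_t(u_{t-1},\mathbf x_t)$. For each $t$ and $u$, the map $\Psi_t(u,\cdot)$ takes at most $2^b$ values. After $T$ inputs it outputs a unit vector $\mathbf w(u_T)$. The initial state and all maps may depend on a free random seed, independent of $A$ and the data.

For example, take $N$ synapses with polynomially many states each. If an input can change at most $n$ of them, in any manner, then $s=O(N\log N)$ and $b=O(n\log N)$. The choice $b=s$ places no restriction on writing.

### 2.2 A lower bound on learning time

**Theorem 1.** *Fix $\mu$, $\epsilon\in(0,1]$ and $D>0$. There is a constant $C$ such that every $(s,b)$-learner with*

$$T s\le K^{k-\epsilon},\qquad s\,b^{k/2-1}\le K^{k/2-\epsilon} \tag{2}$$

*satisfies*

$$\Pr\Big[\max_i|\mathbf w^T\mathbf a_i|\ge K^{-1/2+\epsilon}\Big]\le CK^{-D}.$$

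Up to the factor $K^\epsilon$, this is the overlap of a random direction. The learner is free to choose which feature to pursue.

Now take $K=N$, $s=N^{1+o(1)}$ and $b\le N^{1-\delta}$. The second condition in Eq. 2 holds for all small $\epsilon$. Reaching constant overlap with constant probability thus requires

$$T\ge N^{3-o(1)}\quad\text{(symmetric)},\qquad T\ge N^{2-o(1)}\quad\text{(skewed)}. \tag{3}$$

### 2.3 Hebbian learning attains the bound

Consider the nonlinear Hebbian rule with discrete synapses and stochastic transitions, in the spirit of [14]. The weights $\mathbf v$ lie on a grid of spacing $h$. Writing $\mathbf w=\mathbf v/|\mathbf v|$, we update

$$\mathbf v\leftarrow\operatorname{round}\big(\mathbf v+\eta\,|\mathbf v|\,\mathbf x\,\varphi(\mathbf w^T\mathbf x)\big). \tag{4}$$

Each coordinate is rounded to an adjacent grid point, independently and without bias. We use $\varphi(y)=y^3-3y$ for symmetric sources. For skewed sources we use $\varphi(y)=\pm(y^2-1)$, with the sign of the skewness.

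**Theorem 2.** *Let $K=N$ and fix $0<\delta<1/2$. With the parameters and stopping rules of Section 4.5, Eq. 4 defines an $(O(N\log N),N^{1-\delta})$-learner. It reaches overlap $1-o(1)$ with a feature within $O(N^{k-1+14\delta})$ samples. The success probability is $1-o(1)$ for symmetric sources and at least $1/2-o(1)$ for skewed sources.*

Since $\delta$ is arbitrary, neither exponent in Eq. 3 can be raised. Within this class of learners, no mechanism improves on the Hebbian exponents.

### 2.4 Dependence on the number of features

For $K>N$, take $K$ independent standard Gaussian mixing vectors in $\mathbb R^N$ and whiten the mixture. The resulting mixing matrix has the law of the first $N$ rows of $A$. The learner sees the first $N$ coordinates of $A\mathbf z_t$, so Theorem 1 applies with $b=s$.

**Corollary.** *Let $K=N^\alpha$ with $\alpha>1$ fixed, and let $\epsilon>0$ be small enough. Consider any learner with $N^{1+o(1)}$ bits of memory and unrestricted writing, and let $T\le K^{k-2\epsilon}/N$. With probability $1-o(1)$, its output has cosine at most $2N^{-1/2}K^\epsilon$ with every whitened feature.*

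Here we used that all whitened features have length at least $\frac12\sqrt{N/K}$ with high probability. For Laplacian sources the learning time is thus at least $K^{4-o(1)}/N$, whereas Eq. 1 predicts that additional features shorten it.

For $K<N$ randomly oriented features with Gaussian noise in the remaining directions, we may reveal the feature subspace to the learner. Theorem 1 then applies in dimension $K$.

### 2.5 Reduction to rotations of a few features

The proof, given in Methods, has three parts.

First, consider a change in the source distribution that is invisible in every marginal of fewer than $k$ sources. There are about $K^k$ places to put such a change. A state of $s$ bits, formed from $T$ inputs, responds to a typical one with relative size about

$$\sqrt{Ts}\,K^{-k/2}+s\,b^{k/2-1}K^{-k/2}.$$

Eq. 2 makes this small.

Second, rotating a few features is not a change of that type, because it alters the marginals of single sources. It is, however, an exact sum of changes that each have that type in a slightly rotated basis. The sum can be chosen in many ways, which lets us avoid the places where the learner is sensitive.

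Third, these responses are evaluated under different input distributions. The error from switching distributions is a product of two responses. A small bound therefore improves itself, and we can extend it from one step to $T$ steps in a bounded number of rounds.

## 3 Discussion

### 3.1 Relation to analyses of Hebbian learning

Rattray [2] obtained the $N^3$ time scale for a Hebbian rule through a diffusion approximation. Ben Arous, Gheissari and Jagannath [3] proved the exponent $k-1$ for online gradient descent with one hidden direction, and Li and Jordan [4] analyzed online tensorial independent component analysis. These results, like [1], concern specified update rules.

Two faster methods show why our assumptions matter. Smoothed gradient descent needs about $N^2$ samples when only one direction is non-Gaussian [5]. With all $N$ directions non-Gaussian, a polynomial-time batch method also needs only about $N^2$ samples [6]. Eq. 3 separates the learners considered here from such batch methods by a factor $N^{1-o(1)}$.

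### 3.2 Relation to memory lower bounds

The closest general lower bounds concern one non-Gaussian direction in Gaussian noise. Dudeja and Hsu [7] obtain $Ts\gtrsim N^3$ for one pass at order four, when the signal is polynomially weak. Pensia et al. [8] allow a signal of constant strength, under a bounded likelihood ratio and a smoothing condition that both exclude the Laplacian. With three matched moments, their testing bound is $Ts\gtrsim N^2$. Neither paper restricts writing. Theorem 1 treats the complete mixture with exponential tails and reaches $Ts\ge N^{4-\epsilon}$. We know of no earlier bound of this order for that model.

Several ingredients are borrowed. The branching-program model and the removal of atypical probability mass come from [9, 10]. Limits on the information extracted per sample appear in [11]. Summing the influences of successive inputs on the final state follows [12]. Lemma 2 is a version of the level-$n$ inequality [13]. The coordinate comparison in Section 4.5 is standard for orthogonal tensor dynamics [15]. The new steps are the decomposition in Lemma 1 and its use in the bootstrap of Section 4.3.

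### 3.3 Limits of the theory

For $K=N$, Theorem 1 does not cover learners that copy almost a whole input into memory in one step. In particular, it does not cover a rule that updates all synapses at high precision on every input. Removing the restriction on $b$ in this case remains open.

We determine exponents, but not the logarithms in Eq. 1. The exact $\chi^2$ law is excluded because its support has an edge. For $K>N$ we prove only a lower bound, and our mixing vectors are Gaussian rather than normalized to unit length as in [1].

## 4 Methods

By averaging, we may fix the seed. Set

$$a=\epsilon/16,\qquad \gamma=K^{-a},\qquad q_0=D+1+k+5k\lceil 3k/a\rceil .$$

Choose integers $p$ and $r\geq 2$ with $ap\ge q_0+k+1$ and $a(r-1)\ge q_0+k$, and put $m=2kp$. Divide $\{1,\dots,m\}$ into blocks $B_1,\dots,B_p$ of size $2k$.

Constants may depend on $\mu,\epsilon,D$ and on the fixed functions $f$ below. They never depend on $K$, $A$, the learner or the time. We assume that $K$ is large.

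### 4.1 Decomposition of a rotation

**Lemma 1.** *There are matrices $R_1=I,R_2,\dots,R_L\in O(m)$, a linear space $\mathcal V\subset L^1(\mathbb R^m)$ and subspaces $\mathcal V_{l,\nu}\subset\mathcal V$ with the following properties. Write $\mu_l(y)=\mu^{\otimes m}(R_l^Ty)$.*

1. *All differences $\mu_i-\mu_j$ belong to $\mathcal V$.*
2. *For every choice of blocks $\nu(1),\dots,\nu(L)$, we have $\mathcal V=\sum_l\mathcal V_{l,\nu(l)}$.*
3. *If $f\in\mathcal V_{l,\nu}$, then $\chi(y)=f(R_ly)/\mu_1(y)$ belongs to $L^r(\mu_1)$. Under $\mu_1$, we have $\mathbb E[\chi\mid y_U]=0$ whenever $|U\cap B_\nu|<k$.*
4. *There is $c>0$ such that, for every $y\in\mathbb R^m$, some $R_l^Ty$ has all coordinates at least $c|y|$ in absolute value.*

*Proof.* Let $E=\mathbb R^m$ if $k=4$, and $E=(1,\dots,1)^\perp$ if $k=3$. We use the group $SO(E)$, acting trivially on $E^\perp$. Let $\mathcal H$ be the space of homogeneous harmonic polynomials of degree $k$ on $E$, extended to $\mathbb R^m$ by projection. It is an irreducible representation of $SO(E)$.

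Split $B_\nu$ into $k$ pairs, and let $d_{\nu,i}\in E$ be the difference of the two coordinate vectors in pair $i$. These $k$ vectors are orthogonal, so $\prod_i\langle Rd_{\nu,i},\xi\rangle\in\mathcal H$ for all $R\in SO(E)$.

*Choice of rotations.* The density $\mu$ is a two-sided exponential density convolved with a probability measure. Hence $\log\mu$ is Lipschitz. Since $\mu$ also has an exponential moment, we can fix $\beta>0$ such that

$$\sup_{\|R-I\|\le2\beta}\mathbb E_{\mu_1}\big(\mu_1(y)/\mu_1(Ry)\big)^{2r}<\infty. \tag{5}$$

Let $\mathcal N\subset SO(E)$ consist of the exponentials of generators of norm less than $\beta$.

For a nonzero linear functional $\lambda$ on $\mathcal H$, a nonzero $y\in E$ and a nonzero $y'\in\mathbb R^m$, consider the functions of $R$

$$\lambda\Big(\prod_i\langle Rd_{\nu,i},\cdot\rangle\Big),\qquad \langle y,Rd_{\nu,i}\rangle,\qquad \langle y',Re_i\rangle .$$

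Each is real analytic on the connected group $SO(E)$. None vanishes identically, because the relevant orbits span $\mathcal H$, $E$ and $\mathbb R^m$. Some $R\in\mathcal N$ therefore makes all of them nonzero at once.

By compactness of the unit spheres, a finite set $R_1=I,\dots,R_L\in\mathcal N$ contains such an $R$ for every $(\lambda,y,y')$. Compactness also gives property 4. Write $P_{l,\nu}(\xi)=\prod_i\langle R_ld_{\nu,i},\xi\rangle$. By duality, for all choices $\nu(l)$ and $i(l)$,

$$\operatorname{span}_l P_{l,\nu(l)}=\mathcal H,\qquad \operatorname{span}_l R_ld_{\nu(l),i(l)}=E. \tag{6}$$

*The spaces.* Let $\mathcal W$ consist of the functions $F$ with $F/\mu_l\in L^r(\mu_l)$ for every $l$. Since $\log\mu$ is Lipschitz, $\mathcal W$ is preserved by convolution with compactly supported finite signed measures.

Write $\hat f(\xi)=\int e^{\xi\cdot y}f(y)\,dy$ for imaginary $\xi$. Let $\mathcal V$ consist of those $f\in\mathcal W$ for which $\hat f$ is a finite sum of terms $P\hat F$, with $P\in\mathcal H$ and $F\in\mathcal W$. Let $\mathcal V_{l,\nu}$ consist of those $f\in\mathcal V$ for which $\hat f$ vanishes wherever $P_{l,\nu}$ does.

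If $|U\cap B_\nu|<k$, then $U$ misses one of the pairs. Thus $\hat f(R_l\xi)=0$ for all $\xi$ supported on $U$, which proves property 3.

*Property 1.* The logarithmic derivative of $\hat\mu$ is $\sum_jc_j^2\xi/(1-c_j\xi)$. For symmetric sources this gives

$$(\xi_2\partial_1-\xi_1\partial_2)\hat\mu_1=\xi_1\xi_2(\xi_1^2-\xi_2^2)\sum_{c_j>0}\frac{2c_j^4\,\hat\mu_1}{(1-c_j^2\xi_1^2)(1-c_j^2\xi_2^2)}.$$

For skewed sources it gives

$$\big[(\xi_2-\xi_3)\partial_1+(\xi_3-\xi_1)\partial_2+(\xi_1-\xi_2)\partial_3\big]\hat\mu_1=\prod_{i<i'\le3}(\xi_i-\xi_{i'})\sum_j\frac{c_j^3\,\hat\mu_1}{\prod_{i\le3}(1-c_j\xi_i)}.$$

The operators on the left, with indices permuted, span the generators of $SO(E)$. Each right side has the form $P\hat F$ with $P\in\mathcal H$.

Division by $1-c_j\xi_i$ amounts to weighting by the variable $X_j$ of source $i$. Hence $F/\mu_1$ is a conditional expectation of a polynomial in exponential variables, and it has all moments. By Eq. 5 and Cauchy–Schwarz, the functions $F(R^T\cdot)$ and $\mu_1(R^T\cdot)$ are bounded in $\mathcal W$ for $R\in\mathcal N$.

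Write $R_l=e^\Omega$ and integrate the derivative of $\hat\mu_1(e^{-\theta\Omega}\xi)$ over $\theta\in[0,1]$. Expanding the rotated polynomials in a basis of $\mathcal H$ shows that $\mu_l-\mu_1\in\mathcal V$.

*Property 2.* Fix the blocks $\nu(l)$. Let $\zeta_{l,i}$ be the law of $\theta R_ld_{\nu(l),i}$, where $\theta$ has a smooth compactly supported density. With all products denoting convolutions, define

$$\sigma_l=\prod_{i=1}^k(\delta_0-\zeta_{l,i}),\qquad \zeta=\prod_{l=1}^L(\delta_0-\sigma_l).$$

The transform of $\sigma_l$ vanishes wherever $P_{l,\nu(l)}$ does. For $f\in\mathcal V$, telescoping gives

$$f-\zeta*f=\sum_l\sigma_l*\prod_{l'<l}(\delta_0-\sigma_{l'})*f,$$

and the $l$-th term belongs to $\mathcal V_{l,\nu(l)}$.

Every term in the expansion of $\zeta$ contains a factor $\zeta_{l,i(l)}$ for each $l$. By Eq. 6, all derivatives of $\zeta$ along $E$ are compactly supported finite measures. By Eq. 6 again, $\hat\zeta\hat f$ is a finite sum of terms $P_{l,\nu(l)}\hat\zeta\hat F$ with $F\in\mathcal W$. Each such term is the transform of an element of $\mathcal V_{l,\nu(l)}$. ∎

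### 4.2 Response of a finite memory

Extend $R_l$ to $\mathbb R^K$ by the identity. For $f\in L^1(\mathbb R^m)$, define matrices indexed by states,

$$Q_t[f](u,u')=\int \mathbf 1\{\Psi_t(u,A\mathbf z)=u'\}\,f(z_1,\dots,z_m)\prod_{i>m}\mu(z_i)\,d\mathbf z .$$

Then $Q^l_t=Q_t[\mu_l]$ is the transition matrix when the mixing matrix is $AR_l$. Put $Q^l_{t,\tau}=Q^l_{t+1}\cdots Q^l_\tau$, and let the row vector $\pi^l_t$ be the law of the state at time $t$.

For a sequence $\rho$ of nonnegative row vectors, define the **response**

$$G^l_\tau(f;\rho)=\sum_{t=1}^\tau\rho_{t-1}\,\big|Q_t[f]\,Q^l_{t,\tau}\big|,\qquad G^l_\tau(f)=G^l_\tau(f;\pi^l).$$

Absolute values, minima and inequalities are taken entrywise. The response is subadditive in $f$, and

$$\|G^l_\tau(f;\rho)\|_1\le\|f\|_1\sum_t\|\rho_{t-1}\|_1. \tag{7}$$

Let $\Pi$ be a uniformly random permutation of the $K$ columns. We call a function $e(A)\ge0$ an **error of order $q$** if there are functions $e_l\ge0$ such that, for every $A$,

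$$e(A)\le\sum_le_l(AR_l),\qquad \mathbb E_\Pi\, e_l(A\Pi)\le CK^{-q}.$$

Its mean over uniform $A$ is $O(K^{-q})$. A sum of $O(K^k)$ such errors has order $q-k$. We write $X\preceq_qY$ when $\|(X-Y)_+\|_1$ is an error of order $q$.

**Lemma 2.** *Let $\mathbf z\sim\mu^{\otimes K}$ and $0\le g(\mathbf z)\le e^{b'}$, with $b'\ge1$. Put $\mathcal E=\mathbb E(g\log g-g+1)$. Let $\psi$ be a bounded function of at most $m$ variables, with mean zero in each of its first $n\ge2$ arguments. Fix a set $W$ of coordinates for its remaining arguments. Then*

$$\Big(\sum_{\mathbf i}\mathbb E\big[(g-1)\psi(z_{\mathbf i},z_W)\big]^2\Big)^{1/2}\le C\|\psi\|_\infty\big(\sqrt{\mathcal E}+b'^{\,n/2-1}\mathcal E\big),$$

*where $\mathbf i$ ranges over tuples of $n$ distinct indices outside $W$.*

*Proof.* Assume $\|\psi\|_\infty=1$. By duality it suffices to bound $\mathbb E[(g-1)\Phi]$, where $\Phi=\sum\alpha_{\mathbf i}\psi(z_{\mathbf i},z_W)$ and $\sum\alpha_{\mathbf i}^2=1$.

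Take an independent copy $\mathbf z'$, and antisymmetrize each term under the swaps $z_i\leftrightarrow z_i'$ for $i\in\mathbf i$. The conditional mean of the resulting sum given $\mathbf z$ is $\Phi$. Independent random swaps preserve its law and turn it into a multilinear polynomial of degree $n$ in random signs. Bonami's inequality [13] bounds the $L^{r'}$ norm of such a polynomial by $(r'-1)^{n/2}$ times its $L^2$ norm, for $r'\ge2$.

Thus $\|\Phi\|_{r'}\le Cr'^{\,n/2}$. For a large constant $C_1$, the variable $|\Phi|\exp(|\Phi|^{2/n}/C_1)$ therefore has bounded $L^2$ norm. We split the expectation into three regions.

- Where $g\le2$, we have $(g-1)^2\le C(g\log g-g+1)$. Cauchy–Schwarz gives $C\sqrt{\mathcal E}$.
- Where $g>2$ and $|\Phi|\le(C_1\log g)^{n/2}$, the integrand is at most $Cb'^{\,n/2-1}g\log g$ in absolute value. This gives $Cb'^{\,n/2-1}\mathcal E$.
- Elsewhere, $2<g\le\exp(|\Phi|^{2/n}/C_1)$. Since $\Pr[g>2]\le C\mathcal E$, Cauchy–Schwarz gives $C\sqrt{\mathcal E}$. ∎

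The next lemma says that, for almost every final state, at least one block has a small response.

**Lemma 3.** *Assume Eq. 2. Fix $l$ and finite sets $\mathcal F_\nu\subset\mathcal V_{l,\nu}$. For $\tau\le T$,*

$$\min_\nu\sum_{f\in\mathcal F_\nu}G^l_\tau(f)\ \preceq_{q_0}\ C\gamma\,\pi^l_\tau .$$

*Proof.* Both sides depend only on $AR_l$. Rename this matrix $A$, fix it, and drop the index $l$. We bound the mean of the error after replacing $A$ by $A\Pi$. This replacement leaves the state chain unchanged. It makes each function $\chi$ of Lemma 1 act on $z_{\Pi(1)},\dots,z_{\Pi(m)}$.

*Entropy budget.* For a final state $v$ with $\pi_\tau(v)>0$, set

$$\omega_t(u)=\Pr[u_{t-1}=u\mid u_\tau=v],\qquad g_{t,u}(\mathbf z)=\frac{Q_{t,\tau}(\Psi_t(u,A\mathbf z),v)}{Q_{t-1,\tau}(u,v)}.$$

Events of probability zero contribute nothing, since $\mu>0$. Each $g_{t,u}$ is a probability density relative to $\mu^{\otimes K}$, and $\mathbb E\chi=0$. Hence

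$$G_\tau(f)(v)=\pi_\tau(v)\sum_{t,u}\omega_t(u)\,\big|\mathbb E[(g_{t,u}-1)\chi]\big|.$$

Telescoping $\log Q_{t,\tau}(u_t,v)$ along paths conditioned to end at $v$ gives

$$\sum_{t,u}\omega_t(u)\,\mathbb E[g_{t,u}\log g_{t,u}]=\log\frac1{\pi_\tau(v)}. \tag{8}$$

*Truncation.* We make three changes. Each alters the response by $O(K^{-q_0})$ in $\ell^1$, uniformly in $\Pi$. Put $q_1=q_0+k+1$.

(a) Use the Hoeffding decomposition $\chi=\sum_U\chi_U$, where $\chi_U$ depends on the coordinates in $U$ and has mean zero in each of them. By property 3, only sets with $|U\cap B_\nu|\ge k$ occur. Replace each of these components by $\psi=(\chi\mathbf 1\{|\chi|\le K^a\})_U$, so that $|\psi|\le CK^a$. The change in $L^1$ is $O(K^{-a(r-1)})$, and Eq. 7 applies.

(b) Replace $g_{t,u}$ by 1 on inputs leading to a successor whose transition probability is below $2^{-b}K^{-q_1}$. These inputs have total probability at most $K^{-q_1}$. Summing over $v$, $u$ and $t$, the cost is at most $CTK^{a-q_1}$.

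On the other inputs, $g_{t,u}$ is at most the reciprocal of the transition probability. The modified function $\tilde g_{t,u}$ is thus at most $e^{b'}$, with $b'=Cb\log K$. The quantity $\mathcal E$ of Lemma 2 has not increased.

(c) Discard the states with $\pi_\tau(v)<2^{-s}K^{-q_1}$. This also costs at most $CTK^{a-q_1}$. For the remaining states, Eq. 8 is at most $s'=Cs\log K$.

*One component.* Fix a remaining state $v$. For a component $\psi$ on $U$, put

$$Y_\psi=\sum_{t,u}\omega_t(u)\,\big|\mathbb E[(\tilde g_{t,u}-1)\psi(z_{\Pi(U)})]\big|\le CTK^a.$$

Condition on the values of $\Pi$ on a set $W\subset\{1,\dots,m\}$, and suppose $n=|U\setminus W|\ge k$. The remaining arguments are uniform over at least $K^n/2$ tuples. Lemma 2, Eq. 8 and Cauchy–Schwarz give

$$\mathbb E[Y_\psi\mid\Pi|_W]\le CK^{a-n/2}\big(\sqrt{Ts'}+b'^{\,n/2-1}s'\big).$$

Eq. 2 and $b\le s$ imply $b\le K^{1-\epsilon/2}$. Therefore

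$$K^{-n/2}\sqrt{Ts}\le K^{-\epsilon/2-(n-k)/2},\qquad K^{-n/2}b^{n/2-1}s\le K^{-\epsilon-\epsilon(n-k)/4}.$$

Both right sides are at most $K^{-2an}$. Since $n\ge3$, Markov's inequality gives

$$\Pr[Y_\psi>\gamma\mid\Pi|_W]\le C(\log K)^mK^{2a-2an}\le CK^{-an}. \tag{9}$$

*All blocks.* Suppose every $\mathcal F_\nu$ has a component with $Y_\psi>\gamma$. Start from $W=\emptyset$. While some block $B_\nu$ is disjoint from $W$, choose such a component of $\mathcal F_\nu$ and add its set $U$ to $W$. Each step adds at least $k$ indices, and at the end $|W|\ge p$.

There are boundedly many possible sequences of choices. By Eq. 9, each has probability at most $CK^{-ap}$. The mean contribution of this event is at most $CTK^{a-ap}\pi_\tau(v)\le CK^{-q_0}\pi_\tau(v)$.

Outside this event, some block has truncated response at most $C\gamma\pi_\tau(v)$. Summing over $v$ completes the proof. ∎

### 4.3 From one step to many steps

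Fix $s,b,T$ satisfying Eq. 2. Let $H(\ell,\gamma',q)$ be the following statement. For every $f\in\mathcal V$ and every $j$,

$$G^j_\tau(f)\preceq_qC_f\,\gamma'\pi^j_\tau,$$

uniformly over all deterministic $(s,b)$-learners and all $\tau\le\min(\ell,T)$. Below we always have $\gamma'\le K^{-a/2}$ and $q\le q_0$.

**Lemma 4.** *If $H(\ell,\gamma',q)$ holds, then $\pi^i_\tau\preceq_{q-k}(1+C\gamma')\pi^j_\tau$ for all $i,j$ and $\tau\le\min(\ell,T)$.*

*Proof.* Let $f=\mu_i-\mu_j$. Starting from $\rho_0=\pi_0$, define

$$\rho_t=\min\big(\rho_{t-1}Q^i_t,\ (1+2C_f\gamma')\pi^j_t\big).$$

Then $\rho_t\le\pi^i_t$ and $\rho_t\le2\pi_t^j$. Iterating the inequality $\rho_t\le\rho_{t-1}Q^j_t+\rho_{t-1}Q_t[f]$ gives

$$\rho_{\tau-1}Q^i_\tau\le\pi^j_\tau+2G^j_\tau(f).$$

The mass removed at step $\tau$ is thus at most $2\|(G^j_\tau(f)-C_f\gamma'\pi^j_\tau)_+\|_1$, an error of order $q$. The total removed mass equals $\|\pi^i_\tau-\rho_\tau\|_1$ and has order $q-k$. ∎

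**Lemma 5.** *Let $J=\lfloor K^{a/2}\rfloor$. Then $H(\ell,\gamma,q)$ implies $H(J\ell,J\gamma,q-3k)$.*

*Proof.* Divide the run into at most $J$ windows $(t_{n-1},t_n]$ of length at most $\ell$. Each window, started from a given state $u$, is itself an $(s,b)$-learner.

We first record an averaging property. Suppose the errors $e_u$ have order $q'$, uniformly in $u$, and $0\le\rho\le2\pi^l_t$ for every $l$. Then $\sum_u\rho(u)e_u$ also has order $q'$. Indeed,

$$\sum_u\rho(u)e_u(A)\le2\sum_l\sum_u\pi^l_t(u)\,e_{u,l}(AR_l),$$

and $\pi^l_t$ is a function of $AR_l$ that is invariant under permutations of its columns.

Fix $j$. With the constant of Lemma 4, define

$$\tilde Q_n=\min\Big(Q^j_{t_{n-1},t_n},\ (1+C\gamma)\min_lQ^l_{t_{n-1},t_n}\Big),\qquad \rho_n=\pi_0\tilde Q_1\cdots\tilde Q_n .$$

Then $\rho_n\le\pi^j_{t_n}$, and $\rho_n\le(1+C\gamma)^J\pi^l_{t_n}\le2\pi^l_{t_n}$ for all $l$.

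By Lemma 4, the mass missing from each row of $\tilde Q_n$ has order $q-k$. By the averaging property, $\|\pi^j_{t_n}-\rho_n\|_1$ has order $q-2k$.

Let $G_{n,u}$ be the response of window $n$ started from $u$. The triangle inequality gives

$$G^j_\tau(f)\le\sum_n\sum_u\pi^j_{t_{n-1}}(u)\,G_{n,u}\,Q^j_{t_n,\tau}.$$

Split $\pi^j_{t_{n-1}}$ into $\rho_{n-1}$ and the remainder. By the hypothesis and the averaging property, the first parts contribute at most $C_f\gamma\pi^j_\tau$ per window, up to a total error of order $q-k$. By Eq. 7, the remainders contribute an error of order $q-3k$. ∎

**Lemma 6.** *The statement $H(1,\gamma,q_0)$ holds. Moreover, $H(\ell,\gamma',q)$ implies $H(\ell,\gamma+\gamma'^2,q-2k)$.*

*Proof.* Fix $f\in\mathcal V$. For each of the $p^L$ choices of blocks, fix a decomposition of $f$ as in property 2. Collect the pieces in finite sets $\mathcal F_{l,\nu}\subset\mathcal V_{l,\nu}$. Since we may choose the blocks separately for each final state,

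$$G^j_\tau(f)\le\sum_l\min_\nu\sum_{f'\in\mathcal F_{l,\nu}}G^j_\tau(f'). \tag{10}$$

For $\tau=1$, the response does not depend on $j$. Lemma 3 gives $G^j_1(f)\preceq_{q_0}C\gamma\sum_l\pi^l_1$. Apply this to $f=\mu_i-\mu_j$, for which $G_1^j(f)=|\pi^i_1-\pi^j_1|$. Summing over $i$ yields $\sum_l\pi^l_1\preceq_{q_0}2L\pi^j_1$. This proves the first claim.

For the second claim, use the identity

$$Q^j_{t,\tau}=Q^l_{t,\tau}+\sum_{t<t'\le\tau}Q^j_{t,t'-1}\,Q_{t'}[\mu_j-\mu_l]\,Q^l_{t',\tau}.$$

Multiply on the left by $Q_t[f']$, take absolute values, and sum against $\pi^j_{t-1}$. This gives

$$G^j_\tau(f')\le G^l_\tau(f';\pi^j)+G^l_\tau\big(\mu_j-\mu_l;\,G^j(f')\big),$$

where the last argument is the sequence $(G^j_t(f'))_t$.

The hypothesis and Lemma 4 give $\pi^j_t\preceq_{q-k}2\pi^l_t$ and $G^j_t(f')\preceq_{q-k}C\gamma'\pi^l_t$. By Eq. 7 and one more use of the hypothesis,

$$G^j_\tau(f')\preceq_{q-2k}2G^l_\tau(f')+C\gamma'G^l_\tau(\mu_j-\mu_l)\preceq_{q}2G^l_\tau(f')+C\gamma'^2\pi^l_\tau .$$

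Insert this in Eq. 10 and apply Lemma 3. Finally, use Lemma 4 to replace each $\pi^l_\tau$ by $2\pi^j_\tau$. ∎

### 4.4 Overlap with the hidden features

We now prove Theorem 1. Since $(J\gamma)^2\le\gamma$, Lemmas 5 and 6 show that

$$H(\ell,\gamma,q)\ \Longrightarrow\ H(J\ell,\gamma,q-5k).$$

Start from $H(1,\gamma,q_0)$. Because $J\ge K^{a/3}$ and $T\le K^k$, we reach length $T$ within $\lceil3k/a\rceil$ rounds. This number is independent of $K$, so all constants stay bounded. Lemma 4 then gives

$$\pi^1_T\preceq_{D+1}2\pi^l_T\qquad\text{for every }l. \tag{11}$$

Put $d=K^{-1/2+\epsilon}$. If $|\mathbf w^T\mathbf a_1|\ge d$, property 4 gives an $l$ for which the first $m$ coordinates of $(AR_l)^T\mathbf w$ are all at least $cd$ in absolute value. By Eq. 11, the probability of this event for a given $l$ is at most twice its probability when the inputs are generated with $AR_l$, plus $O(K^{-D-1})$.

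The matrix $AR_l$ is uniform. In that experiment, the coordinates of $(AR_l)^T\mathbf w$ are therefore exchangeable. At most $(cd)^{-2}$ of them reach $cd$, so the first $m$ all do so with probability at most

$$(c^2d^2K)^{-m}=O(K^{-2\epsilon m})=O(K^{-D-1}).$$

Summing over $l$ and over the $K$ exchangeable features proves the theorem. ∎

### 4.5 Learning time with stochastic synapses

We now prove Theorem 2. Set

$$\eta=N^{-k/2-11\delta},\qquad h=\eta N^{3\delta},\qquad T=\lceil\eta^{-1}N^{k/2-1+3\delta}\rceil .$$

Initialize $\mathbf v$ by rounding a Gaussian vector with covariance $I/N$. Freeze the weights once $|\mathbf v|\ge N^\delta$. Abort if an update would move some synapse by more than one level, or would move more than $N^{1-3\delta/2}$ synapses. For large $N$, this is an $(O(N\log N),N^{1-\delta})$-learner.

Unit projections of $\mathbf x$ have uniformly exponential tails. With probability $1-o(1)$, all coordinates of $\mathbf x_t$ and all outputs $\mathbf w^T\mathbf x_t$ up to time $T$ are at most $\log^2N$ in absolute value. On a step where these bounds hold, each synapse moves by at most one level, independently and with probability at most $N^{-2\delta}\operatorname{polylog}N$. By Chernoff's bound, aborting has probability $o(1)$. We may therefore analyze the rule without it.

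Let $\kappa>0$ be the absolute value of the $k$-th source cumulant. Independence of the sources gives

$$\mathbb E[z_i\,\varphi(\mathbf w^T\mathbf x)]=\kappa\,(\mathbf w^T\mathbf a_i)^{k-1}.$$

Write $y_i(t)=\mathbf a_i^T\mathbf v_t$ and $n=k-2$. Up to freezing,

$$y_i(t)=y_i^0+\sum_{t'<t}\theta_{t'}\,y_i(t')^{n+1}+M_i(t),\qquad \theta_t=\eta\kappa|\mathbf v_t|^{-n}.$$

Here the $y_i^0$ are independent Gaussians of variance $1/N$, and the martingale $M_i$ includes the initial rounding.

For every fixed $r'$, the increments of $M_i$ have $L^{r'}$ norm $O(h)$. The sampling noise is $O(\eta N^\delta)$, and the rounding noise is a sum of independent centered terms bounded by $h|A_{ji}|$. Since $h\sqrt T=O(N^{-1/2-\delta})$, Burkholder's maximal inequality and a union bound give

$$\max_{i,t}|M_i(t)|\le\Delta:=N^{-1/2-\delta/2}$$

with probability $1-o(1)$.

Relabel the features so that $|y^0_1|$ is largest, and suppose $y_1^0>0$. For symmetric sources this loses no generality. For skewed sources it has probability $1/2$. Put

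$$\underline y_0=y_1^0-\Delta,\qquad \bar y_0=\max_{i>1}|y_i^0|+\Delta .$$

The two largest absolute values among $N$ Gaussians have a relative gap of order $1/\log N$. Thus, with probability $1-o(1)$,

$$N^{-1/2}\le\bar y_0\le N^{-1/2}\log N,\qquad \underline y_0\ge(1+\log^{-2}N)\,\bar y_0 .$$

Evolve both $\underline y$ and $\bar y$ by $y\leftarrow y+\theta_ty^{n+1}$. Induction gives $y_1(t)\ge\underline y_t$ and $|y_i(t)|\le\bar y_t$ for $i>1$. In particular, $\theta_t\underline y_t^{\,n}\le\eta\kappa$. For $n\in\{1,2\}$, we obtain

$$\underline y_{t+1}^{-n}\le\underline y_t^{-n}-n(1-2\eta\kappa)\theta_t,\qquad \bar y_{t+1}^{-n}\ge\bar y_t^{-n}-n\theta_t .$$

The first inequality shows that

$$n\sum_t\theta_t\le(1+O(\eta))\,\underline y_0^{-n}=O(N^{k/2-1}).$$

Before freezing, $\theta_t\ge\eta\kappa N^{-2\delta}$, so freezing occurs before time $T$. The second inequality then gives

$$\bar y_t^{-n}\ge\bar y_0^{-n}-(1+O(\eta))\,\underline y_0^{-n}\ge N^{n/2}/\operatorname{polylog}N .$$

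At freezing, $\sum_{i>1}y_i^2\le\operatorname{polylog}N$ while $|\mathbf v|\ge N^\delta$. Hence $\mathbf w^T\mathbf a_1=1-o(1)$. ∎
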